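# BLOE: A Universal Dimensionality Correction for Logistic Regression with Strong Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimensionality corrections repair the bias and standard errors of logistic regression when there are many features. The correction of Sur and Candès (2019), made practical by the SLOE estimator of Yadlowsky et al. (2021), assumes Gaussian features and non-separable data. We show that both restrictions can be lifted when the signal is strong. Let $d$ be the number of features and $m$ the expected number of examples per unit of logit at the decision boundary. Suppose the signal strength diverges and $d/m\to\delta$. Then, for **every log-concave feature distribution**, the maximum likelihood logit at a point with true logit $t$ is asymptotically $N(\alpha t,\sigma^2)$, provided $\delta$ is below a universal threshold. The constants $\alpha$ and $\sigma$ depend on $\delta$ alone. With a ridge penalty the same holds for all $\delta$, and the penalty and covariance enter through one further scalar. We then propose BLOE, which recovers $\alpha$ and $\sigma$ from the fitted values and labels by solving one monotone scalar equation. It yields asymptotically exact intervals for uncertain predictions, calibrated null $p$-values, and a ratio-consistent estimate of the Bayes error.

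## 1 Introduction

The logistic model relates a label $Y\in\{-1,1\}$ to features $X\in\mathbb R^d$ through
$$P(Y=1\mid X)=g(\beta^\top X),\qquad g(t)=\frac1{1+e^{-t}}.$$
Its users rely on confidence intervals (CIs) and $p$-values to judge how far a fit can be trusted. The textbook versions fail when $\kappa=d/n$ is not small. For Gaussian features, Sur and Candès (2019) showed how to repair them using $\kappa$ and the signal strength $\gamma^2=E(\beta^\top X)^2$. Yadlowsky et al. (2021) made the repair routine with SLOE, which estimates a noisy version of $\gamma^2$ from leave-one-out logits.

Yadlowsky et al. point to two obstacles to wider use. First, the proofs need Gaussian features. Second, large machine learning datasets often have so much signal that they are separable even when $d$ is far below $n$. Regularization restores an estimator, but the theory they cite for it depends on isotropic Gaussian features.

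This paper shows that the second obstacle removes the first. When $\gamma$ is large, only a thin slab around the decision boundary affects the fit. We prove that inside this slab all log-concave designs give the same limit. The features may be dependent, skewed and uncentered, and $\beta$ may be dense or concentrated on one non-Gaussian coordinate. In every case, overfitting and regularization multiply the logit by a constant and add centered Gaussian noise.

The correction also becomes simpler. SLOE estimates a quantity of the form $\alpha^2\gamma^2+\sigma^2$ and must invert a nonlinear system, because $\gamma$ is unknown. Near the boundary there is a parallel quantity, $\alpha^2\pi^2/3+\sigma^2$, in which $\gamma^2$ is replaced by the known variance of the logistic distribution. Our Boundary Leave-One-Out Estimator (BLOE) estimates it and reads off $\alpha$ directly.

## 2 Preliminaries

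This section reviews earlier work, defines the strong-signal regime, and gives the equations that govern it.

### 2.1 Logistic Regression with Strong Signal

Write $\ell(x)=\log(1+e^{-x})$ and $x_-=\max(-x,0)$. Given $n$ iid examples and a deterministic matrix $\Lambda\succeq0$, let
$$\hat\beta=\arg\min_{c\in\mathbb R^d}\ \sum_{i=1}^n\ell(Y_ic^\top X_i)+\tfrac12c^\top\Lambda c .$$
The case $\Lambda=0$ is the maximum likelihood estimator (MLE).

Exact asymptotics for $\hat\beta$ have been developed with $\kappa$ and $\gamma$ fixed. For Gaussian features they cover existence (Candès and Sur, 2020), general covariance (Zhao et al., 2022), regularization (Salehi et al., 2019) and data-driven adjustments (Bellec, 2025). Universality theorems carry Gaussian predictions to other designs, but only along directions whose projections are asymptotically Gaussian (Montanari and Saeed, 2022). In general the Gaussian predictions can fail (Yaakoubi et al., 2026).

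For growing $\gamma$, the results we know of give orders of magnitude (Hsu and Mazumdar, 2024; Kuchelmeister and van de Geer, 2024). Chardon et al. (2024) show that the Gaussian MLE exists once $n$ is of order $\gamma d$, and extend the sufficient condition, up to logarithms, to designs that include log-concave ones. Chen and Mazumdar (2026) estimate $\gamma$ at the optimal rate for standard Gaussian features when $n\gtrsim\gamma d$. They conjecture that the norm of the MLE has a bias of order $\gamma^2d/n$. We determine the limiting distribution at the critical scale $n\asymp\gamma d$.

Let $\Sigma=E[XX^\top]$ and $\theta=\beta^\top X$. Define the **boundary sample size**
$$m=n\times(\text{density of }\theta\text{ at }0).$$
We consider any sequence of problems satisfying the following.

- **(A1)** $X$ has a log-concave density on its affine hull, and $\Sigma$ is invertible.
- **(A2)** $c_0\le P(\theta>0)\le1-c_0$ for a fixed $c_0>0$.
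- **(A3)** $d\to\infty$, $\gamma\to\infty$, and $d/m\to\delta\in(0,\infty)$.
- **(A4)** $\beta^\top\Lambda\beta/m\to\omega\in[0,\infty)$ and $\|\Sigma^{-1/2}\Lambda\Sigma^{-1/2}\|/m\to0$.

Condition (A1) allows an intercept, and $\gamma$ may diverge at any speed. The MLE satisfies (A4) for every $\Sigma$. For a ridge penalty, the second half of (A4) follows from the first whenever the condition number of $\Sigma$ is $o(\gamma^2)$. We will see that $m\asymp n/\gamma$, so $\kappa\to0$ throughout.

### 2.2 Calculating the Corrections

Let $G$ be standard normal and let $\zeta$ be an independent standard logistic variable. For a function $\phi(T,G)$, write
$$\langle\phi\rangle=\int_{\mathbb R}E[\phi(t,G)]\,2g(t)\,dt .$$
The infinite measure $2g(t)\,dt$ is the limiting intensity of the true margins $Y_i\beta^\top X_i$, divided by $m$.

Let $\psi_\lambda(x)$ be the unique solution of $\psi=g(-x-\lambda\psi)$. Then $P_\lambda(x)=x+\lambda\psi_\lambda(x)$ is the proximal map of $\lambda\ell$. With $\psi=\psi_\lambda$ and its derivative evaluated at $\alpha T+\sigma G$, the equations are
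$$\lambda^2\langle\psi^2\rangle=\delta\sigma^2,\qquad-\lambda\langle\psi'\rangle=\delta,\qquad\langle T\psi\rangle=\omega\alpha. \tag{1}$$
Their frontier is the absolute constant
$$\delta_\star=\inf_{s>0}\big\langle(sT+G)_-^2\big\rangle=\inf_{s>0}\frac{E|G+s\zeta|^3}{3s}\approx2.5 .$$

**Proposition 1.** *If $\omega>0$ or $\delta<\delta_\star$, then (1) has a unique solution $(\alpha,\sigma,\lambda)\in(0,\infty)^3$. For $\omega=0$ and $\delta\to0$, it satisfies $\alpha=1+3\delta/(2\pi^2)+o(\delta)$.*

## 3 A Universal Method for Dimensionality-Corrected Inference

We first show that (1) describes $\hat\beta$ for every design. We then express its solution through observable quantities and estimate them. All proofs are in the appendices.

### 3.1 Universality

Let $Q_i=Y_i\hat\beta^\top X_i$ be the fitted margins, and let $\hat H=\sum_ig'(Q_i)X_iX_i^\top$.

Call deterministic nonzero vectors $u_1,\dots,u_k$ a *null family* if each $u_j^\top\beta=0$, if $\liminf k/d>0$, and if the matrix $(u_j^\top\Sigma^{-1}u_l)_{j,l}$, rescaled to unit diagonal, has bounded operator norm. The coordinate vectors of the null features qualify when they make up a positive fraction of all features and $\Sigma$ is well conditioned.

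**Theorem 2.** *Assume (A1)–(A4). Suppose that $\omega>0$ or $\delta<\delta_\star$, and let $(\alpha,\sigma,\lambda)$ solve (1). Then $\hat\beta$ exists and is unique with probability tending to one, and the following limits hold in probability.*

*(a) $|\Sigma^{1/2}(\hat\beta-\alpha\beta)|/\gamma\to0$.*

*(b) Let $X$ be a test point. For each fixed $t$, the law of $\hat\beta^\top X$, given the training data and $\beta^\top X=t$, converges weakly to $N(\alpha t,\sigma^2)$.*

*(c) For every Lipschitz $\phi$ with $|\phi|\le C\ell$,*
$$\frac1m\sum_{i=1}^n\phi(Q_i)\to\big\langle\phi\big(P_\lambda(\alpha T+\sigma G)\big)\big\rangle .$$

*(d) For every null family, the empirical law of the Wald statistics $z_j=u_j^\top\hat\beta/(u_j^\top\hat H^{-1}u_j)^{1/2}$ converges weakly to $N(0,\sigma^2/\lambda)$.*

*Under (A1)–(A3) with $\delta>\delta_\star$, the unpenalized training loss collapses: $\inf_c\sum_i\ell(Y_ic^\top X_i)=o_P(d)$.*

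Part (a) and Proposition 1 confirm the bias conjectured by Chen and Mazumdar (2026) when $d,\gamma\to\infty$ and $\gamma d/n$ tends to a small constant.

### 3.2 Reparameterization

The pair $(\kappa,\gamma)$ does not determine the correction. If $f$ is the density of $\theta/\gamma$, then $d/m=\kappa\gamma/f(0)$. For centered uniform, Gaussian and Laplace logits, $f(0)$ is about $0.29$, $0.40$ and $0.71$. Designs with the same $(\kappa,\gamma)$ can therefore lie on opposite sides of $\delta_\star$. A correction valid for all of them has to be calibrated at the boundary.

Since $g$ is the distribution function of $\zeta$, a change of variables gives
$$\langle\phi(\alpha T+\sigma G)\rangle=\frac2\alpha\int\phi(x)\,P(\alpha\zeta+\sigma G\le x)\,dx. \tag{2}$$
Define the **corrupted noise variance**
$$\tau^2=\operatorname{var}(\alpha\zeta+\sigma G)=\frac{\pi^2}3\alpha^2+\sigma^2 .$$
The variable $\alpha\zeta+\sigma G$ is symmetric and $g'$ is an even probability density. So (2) yields
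$$\langle g'(\alpha T+\sigma G)\rangle=\frac1\alpha,\qquad\langle(\alpha T+\sigma G)_-\rangle=\frac{\tau^2}{2\alpha}. \tag{3}$$
The leave-one-out margins behave like $\alpha T+\sigma G$. Hence $\tau^2$ can be estimated by a ratio of two sums over these margins, in which the unknown $m$ cancels.

### 3.3 The BLOE Estimator

Put $r_i=g(-Q_i)$ and $w_i=g'(Q_i)$. Let $\hat\lambda$ be the unique root of
$$\sum_{i=1}^n\frac{\hat\lambda w_i}{1+\hat\lambda w_i}=d,$$
and form the approximate leave-one-out margins $S_i=Q_i-\hat\lambda r_i$. The **Boundary Leave-One-Out Estimator** is
$$\hat\sigma^2=\frac{\hat\lambda^2}d\sum_ir_i^2,\qquad\hat\tau^2=\frac{2\sum_i(S_i)_-}{\sum_ig'(S_i)},\qquad\hat\alpha=\frac{\sqrt3}{\pi}\,(\hat\tau^2-\hat\sigma^2)_+^{1/2},\qquad\hat m=\hat\alpha\sum_ig'(S_i).$$
It uses only $d$ and the fitted margins. No matrix is inverted, and the penalty need not be known.

Formulas like those for $\hat\lambda$ and $\hat\sigma$ are familiar from the Gaussian theory (Sur and Candès, 2019; Zhao et al., 2022; Bellec, 2025). The recovery of $\alpha$ through (3) is specific to this regime. It resembles the special regressor identities of Lewbel (2000), with the logit itself acting as a locally uniform regressor.

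**Proposition 3.** *Under the conditions of Theorem 2(a)–(d), $(\hat\alpha,\hat\sigma,\hat\lambda,\hat m/m)\to(\alpha,\sigma,\lambda,1)$ in probability.*

**Remark.** The main difficulty in Theorem 2 is that a log-concave vector can be far from Gaussian in some directions, and the estimation error is free to use them. We derive an integration-by-parts identity from leave-one-out expansions. It splits the error in a test logit into a Gaussian part and an independent remainder. A monotonicity argument then forces the remainder to vanish.

## 4 Applications

We return to the two tasks for which SLOE was designed. Both corollaries assume the conditions of Theorem 2(a)–(d). Probabilities are conditional on the training data, and limits are in probability.

### 4.1 Uncertainty in Predictions

Let $\Phi$ be the standard normal distribution function, and set
$$\mathcal C(x)=\Big[\big(\hat\beta^\top x\pm\Phi^{-1}(1-q/2)\,\hat\sigma\big)/\hat\alpha\Big].$$
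Applying $g$ to its endpoints gives a CI for the outcome probability. Write $\operatorname{err}(c)=P(Yc^\top X\le0)$.

**Corollary 4.** *Let $I$ be a fixed bounded interval of positive length. The probability that $\beta^\top X\in\mathcal C(X)$ tends to $1-q$, both given $\beta^\top X\in I$ and given $\hat\beta^\top X\in I$. Moreover,*
$$\frac nm\operatorname{err}(\hat\beta)\to E\Big|\zeta+\frac\sigma\alpha G\Big|,\qquad\frac nm\operatorname{err}(\beta)\to2\log2 .$$

So the intervals remain valid for cases selected because their predictions were borderline. The Bayes error is estimated with vanishing relative error by $2\hat m\log2/n$, on either side of the frontier. In terms of the Bayes classifier, the frontier lies at about $1.8$ features per expected mistake on the training set.

### 4.2 Screening Features

**Corollary 5.** *For every null family, the empirical law of the corrected $p$-values $2\Phi(-|z_j|\hat\lambda^{1/2}/\hat\sigma)$ converges to the uniform law on $[0,1]$.*

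This applies to ridge estimates with correlated features, and no debiasing step is needed.

## 5 Discussion

**Why the design disappears.** Across a slab of width $1/\gamma$, the low-dimensional marginals of a log-concave law hardly change. The signed features along the boundary become centered and independent of the margin. Fitting them is then a robust linear regression with errors independent of the covariates, which has no preferred direction of bias. Only the overall scale can be wrong.

**Regularized predictions.** A penalty that changes the scale of $\hat\beta$ by a constant factor is negligible along the boundary, where the error is smaller than $\beta$ by a factor of $\gamma$. This is why the covariance enters only through $\omega$. One regularized fit supplies both the point prediction and its CI.

**Implications for machine learning.** Temperature scaling divides all logits by one constant (Guo et al., 2017). Theorem 2 gives a non-Gaussian setting in which one constant removes all of the asymptotic bias in the logit. It is open whether this extends to softmax regression, multimodal features or learned representations.

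**Limitations.** The results are asymptotic, carry no rates, and are not accompanied by simulations. Coverage concerns logits of bounded size. Corollary 5 describes the null $p$-values as a group, not each one or their far tails. For $\delta>\delta_\star$ we prove that the training loss collapses, not that the data are exactly separable. Discrete features are not covered.

## A Proofs

Constants $c,C>0$ do not depend on $n$ and may change between appearances. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Euclidean, operator and nuclear norms, and put $p=d-1$.

We use four facts about log-concave vectors. The first two are classical (Brazitikos et al., 2014).

- **(F1)** Marginals of log-concave functions are log-concave. Log-concavity of a law is preserved by affine maps and by conditioning on a slab or hyperplane.
- **(F2)** An affine function $y$ of a log-concave vector satisfies $E\exp(c|y|/(Ey^2)^{1/2})\le2$, with $c$ absolute. A log-concave density on $\mathbb R$ or $\mathbb R^2$ with identity covariance is bounded by an absolute constant.
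- **(F3)** (Klartag, 2023.) If $V\in\mathbb R^p$ is log-concave and $E[VV^\top]\preceq CI$, then $\operatorname{var}h(V)\le C'\log p\;E|\nabla h(V)|^2$ for smooth $h$. In particular, $\operatorname{var}(V^\top AV)\le C'\|A\|^2p\log p$.
- **(F4)** (Adamczak et al., 2010.) A matrix whose rows are $N\asymp p$ independent copies of such a $V$ has norm at most $C'\sqrt p$ with probability tending to one.

The last two are usually stated for isotropic vectors. The versions here follow by writing $V$ as a bounded affine image of one.

### A.1 Proof of Proposition 1

We identify (1) with the optimality conditions of a convex problem, in the manner of Bellec and Koriyama (2023). For $0<K\le\infty$, let $\langle\cdot\rangle_K$ restrict the integral to $|t|\le K$. For $a,\sigma>0$, define
$$R_K(a,\sigma)=\min_{h=h(T,G)}\big\{\langle\ell(aT+\sigma G+h)\rangle_K:\ \langle h^2\rangle_K\le\delta\sigma^2\big\}.$$
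The objective is jointly convex and the constraint defines a convex cone, so $R_K$ is convex.

The number $\lambda\psi_\lambda(x)$ minimizes $\ell(x+h)+h^2/(2\lambda)$ over $h$. It is at most $\lambda g(-x)$, and it increases strictly from $0$ to $\infty$ with $\lambda$. So exactly one $\lambda=\lambda_K(a,\sigma)$ satisfies $\lambda^2\langle\psi^2\rangle_K=\delta\sigma^2$, where $\psi=\psi_\lambda(aT+\sigma G)$. This root is continuous in $(a,\sigma,K)$, including at $K=\infty$, and $h=\lambda\psi$ attains the minimum.

Let $h'$ be feasible at $(a',\sigma')$. Cauchy–Schwarz gives $\langle\psi(h'-h)\rangle_K\le(\sigma'-\sigma)\delta\sigma/\lambda$. Gaussian integration by parts gives $\langle G\psi\rangle_K=\sigma\langle\psi'\rangle_K$. The tangent inequality for $\ell$ therefore produces a subgradient of $R_K$. It is continuous, so it is the gradient:
$$\nabla R_K(a,\sigma)=-\big(\langle T\psi\rangle_K,\ \ \sigma\langle\psi'\rangle_K+\delta\sigma/\lambda\big). \tag{4}$$
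Hence solutions of (1) correspond exactly to minimizers of $J(a,\sigma)=R_\infty(a,\sigma)+\omega a^2/2$ on $(0,\infty)^2$.

*Existence.* Suppose $J$ stays bounded along a sequence that escapes to infinity in the unit direction $(a_0,\sigma_0)$. Then
$$\langle(a_0T+\sigma_0G)_-^2\rangle>\delta\sigma_0^2 .$$
If $\delta<\delta_\star$, this follows from the definition of $\delta_\star$. If $\omega>0$, then $a_0=0$ and the left side is infinite.

Let $y$ be $(a_0T+\sigma_0G)_-$ restricted to a box so large that $\langle y^2\rangle>\delta\sigma_0^2$. Since $\ell(x)\ge-xy/\sup y$,
$$(\sup y)\,R_\infty(a,\sigma)\ge-\langle y(aT+\sigma G)\rangle-\sigma(\delta\langle y^2\rangle)^{1/2}.$$
The right side is linear in $(a,\sigma)$ and positive at $(a_0,\sigma_0)$, a contradiction. So sublevel sets of $J$ are bounded.

The set $\{0\le T\le1/a,\ G\le0\}$ has mass at least $1/(2a)$, while $\{h>1\}$ has mass at most $\delta\sigma^2$. Thus $R_\infty\ge\ell(2)(1/(2a)-\delta\sigma^2)$, which keeps $a$ away from zero. As $\sigma\to0$, (4) gives $\partial_\sigma R_K\to-(\delta\langle g(-aT)^2\rangle_K)^{1/2}<0$, locally uniformly in $a$. So $J$ attains its infimum.

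*Uniqueness.* By strict convexity of $\ell$, two minimizers have the same function $aT+\sigma G+h$. Then $(a-a')T+(\sigma-\sigma')G$ is square integrable for the infinite measure $\langle\cdot\rangle$. This forces $a=a'$ and $\sigma=\sigma'$.

*Expansion.* For $\omega=0$, write (1) as
$$\langle T\psi\rangle=0,\qquad-\sigma\langle\psi'\rangle=\sqrt\delta\,\langle\psi^2\rangle^{1/2},\qquad-\lambda\langle\psi'\rangle=\delta .$$
These equations are smooth in $(\alpha,\sigma,\lambda,\sqrt\delta)$ near $(1,0,0,0)$. At that point $\psi=g(-T)$, and
$$-\langle\psi'\rangle=\langle\psi^2\rangle=\langle T\psi''\rangle=1,\qquad\langle T\psi\rangle=\langle T\partial_\lambda\psi\rangle=0,\qquad\langle T^2\psi'\rangle=-\pi^2/3 .$$
The implicit function theorem gives $\sigma^2\sim\lambda\sim\delta$. Expanding the first equation gives $(\alpha-1)\pi^2/3=\sigma^2/2+o(\delta)$. ∎

### A.2 Proof of Theorem 2

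We change coordinates, solve a truncated and strongly convex problem, and show that its solution is close to $\hat\beta$. The three lemmas are proved in Appendix B.

**Coordinates.** By linear equivariance we may take $\Sigma=I$. Let $s=\theta/\gamma$ have density $f$, so that $m=nf(0)/\gamma$. Let $U\in\mathbb R^p$ be the component of $X$ orthogonal to $\beta$. Set $B=E[UU^\top\mid s=0]$ and $V=B^{-1/2}U$. Conditional laws given $s$ are defined by slicing the log-concave density.

**Lemma 6.** *We have $cI\preceq B\preceq CI$. For $|s|\le c$ and $|u|\le c$, the functions $f(s)$ and $E[e^{u^\top V}\mid s]$ lie in $[c,C]$ and are $C$-Lipschitz in $s$. The constants depend only on $c_0$.*

Put $T=Y\theta$, $W=YV$ and $Z=(T,W)$. The coefficient vector $a\beta+B^{-1/2}b$ has margin $Z^\top\vartheta$, where $\vartheta=(a,b)$. Let $F(\vartheta)$ be the penalized objective divided by $m$. By (A4), uniformly on bounded sets,
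$$F(\vartheta)=\frac1m\sum_i\ell(Z_i^\top\vartheta)+\frac\omega2a^2+o(1).$$
After rescaling, a null family becomes a set of functionals $\bar u_j^\top b$ with $|\bar u_j|=1$ and $\sum_j\bar u_j\bar u_j^\top\preceq CI$. In particular $k\asymp p$.

Let $V^\circ$ have the law of $V$ given $s=0$, and let $W^\circ$ be $V^\circ$ times an independent random sign. Write $E^\circ$ for expectation over these two vectors only. Then $E^\circ W^\circ=0$ and $E^\circ[W^\circ W^{\circ\top}]=I$.

Take $s_n\to0$ and bounded sequences of vectors $v_1,v_2$. By Lemma 6, the laws of $(v_1^\top V,v_2^\top V)$ given $s=s_n$ and given $s=0$ have uniform exponential tails. Along any subsequence where both converge, their limits have the same moment generating function near zero, and so coincide.

Also, $T=t$ arises from $(Y,\theta)=\pm(1,t)$, and in each case the label has conditional probability $g(t)$. Therefore, for fixed $K$,
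$$\frac nmE\big[\phi(T,v_1^\top W,v_2^\top W);|T|\le K\big]=\int_{-K}^KE^\circ\phi(t,v_1^\top W^\circ,v_2^\top W^\circ)\,2g(t)\,dt+o(1). \tag{5}$$
This is uniform over bounded $v_1,v_2$, and over families of $\phi$ with common local Lipschitz and polynomial growth bounds in the last two arguments.

For the remaining examples, use $\ell(x)\le C_\eta e^{-\eta x}$ with $\eta>0$ small. This gives
$$E[\ell(aT+b^\top W)\mid X]\le Ce^{-\eta a|\theta|+\eta|b^\top V|}.$$
Integrate using Lemma 6 on $|s|\le c$. On $|s|>c$, use (F2) and $n/m\asymp\gamma$. For $a$ in a compact subset of $(0,\infty)$ and bounded $b$, we obtain
$$\frac nmE\big[\ell(aT+b^\top W);|T|>K\big]\le Ce^{-cK}+C\gamma e^{-c\gamma}. \tag{6}$$

**The truncated problem.** Fix $a,K,\epsilon>0$. Let $\tilde b$ minimize
$$\sum_{|T_i|\le K}\ell(aT_i+b^\top W_i)+\frac{\epsilon m}2|b|^2. \tag{7}$$
Let $H$ be the Hessian of (7) at $\tilde b$, and put $\tilde Q_i=aT_i+\tilde b^\top W_i$. Let $\tilde\sigma>0$ be the unique minimizer over $\sigma$ of $R_K(a,\sigma)+\epsilon\sigma^2/2$, and put $\tilde\lambda=\lambda_K(a,\tilde\sigma)$.

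**Lemma 7.** *The following hold in probability.*

*(i) $|\tilde b|\to\tilde\sigma$. For Lipschitz $\phi$ and $K_0\le K$,*
$$\frac1m\sum_{|T_i|\le K_0}\phi(\tilde Q_i)\to\big\langle\phi\big(P_{\tilde\lambda}(aT+\tilde\sigma G)\big)\big\rangle_{K_0}.$$

*(ii) The law of $\tilde b^\top V^\circ$ given the data, and the empirical law of $\sqrt p\,\bar u_j^\top\tilde b$, converge weakly to $N(0,\tilde\sigma^2)$.*

*(iii) $k^{-1}\sum_j(p\,\bar u_j^\top H^{-1}\bar u_j-\tilde\lambda)^2\to0$.*

**Lemma 8.** *There is a constant $K_1$ with the following property. For each $R$ there is $c>0$ such that, with probability tending to one,*
$$\sum_{|T_i|\le K_1}\ell''(Z_i^\top\vartheta)Z_iZ_i^\top\succeq cmI\qquad\text{for all }|\vartheta|\le R.$$

**Removing the truncation.** Take $K\ge K_1$ and $\epsilon=1/K$. Write $o_K(1)$ for terms that vanish in probability when first $n\to\infty$ and then $K\to\infty$.

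We have $0\le R_\infty-R_K\le\langle\ell(aT+\sigma G)1\{|T|>K\}\rangle$. So the convex functions $J_K=R_K+\omega a^2/2+\sigma^2/(2K)$ converge to $J$ locally uniformly. Since $J$ has a unique interior minimizer, $\inf J_K\to J_\star:=\min J$. At $a=\alpha$ we also get $(\tilde\sigma,\tilde\lambda)\to(\sigma,\lambda)$.

Let $\tilde\vartheta=(\alpha,\tilde b)$, with $\tilde b$ computed at $a=\alpha$. Given which examples have $|T_i|>K$, those examples are independent of $\tilde b$. Lemma 7(i), (6) and Markov's inequality give
$$F(\tilde\vartheta)\le J_\star+o_K(1).$$

For a lower bound, note that the minimum of (7), divided by $m$, is convex in $a$. By Lemma 7(i) it converges to $\min_\sigma\{R_K(a,\sigma)+\epsilon\sigma^2/2\}$ pointwise, hence uniformly on compact sets. Let $\mathcal B$ be the ball of radius $\alpha/2$ around $\tilde\vartheta$. On $\mathcal B$ the ridge term in (7), divided by $m$, is $o_K(1)$. Dropping the nonnegative losses with $|T_i|>K$ gives
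$$\inf_{\mathcal B}F\ge J_\star-o_K(1).$$

By Lemma 8, $F$ is $c$-strongly convex on $\mathcal B$, with $c$ independent of $K$. Evaluating $F$ at the midpoint of $\vartheta\in\mathcal B$ and $\tilde\vartheta$ gives
$$F(\vartheta)-F(\tilde\vartheta)\ge\frac c4|\vartheta-\tilde\vartheta|^2-2\Big(F(\tilde\vartheta)-\inf_{\mathcal B}F\Big).$$
Since $F$ is convex, it has a unique global minimizer $\hat\vartheta=(\hat a,\hat b)$ with probability tending to one, and
$$|\hat\vartheta-\tilde\vartheta|=o_K(1),\qquad F(\hat\vartheta)\to J_\star. \tag{8}$$

**Parts (a) and (b).** By (8), $\hat a\to\alpha$ and $|\hat b|\to\sigma$, which proves (a).

Given $\theta=t$, the test logit is $\hat at+\hat b^\top V$. By the argument before (5), we may replace $V$ by $V^\circ$. Since $E^\circ((\hat b-\tilde b)^\top V^\circ)^2=|\hat b-\tilde b|^2$, part (b) follows from (8) and Lemma 7(ii).

**Part (c).** Fix $K_0$. By (F4) and (8),
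$$\frac1m\sum_{|T_i|\le K_0}|Q_i-\tilde Q_i|=o_K(1). \tag{9}$$
Lemma 7(i) then gives (c) with both sides restricted to $|T|\le K_0$.

For $\phi=\ell$, the unrestricted statement is the second half of (8). Subtracting, $m^{-1}\sum_{|T_i|>K_0}\ell(Q_i)$ converges to a limit that vanishes as $K_0\to\infty$. The bound $|\phi|\le C\ell$ finishes the proof.

**Part (d).** In the new coordinates, $\hat H=\sum_iw_iZ_iZ_i^\top$ and
$$z_j=\frac{\sqrt p\,\bar u_j^\top\hat b}{(p\,\bar u_j^\top[\hat H^{-1}]_{bb}\bar u_j)^{1/2}}.$$
By (8) and Lemma 7(ii), the numerators have limiting empirical law $N(0,\sigma^2)$.

For symmetric $A$ we have $k^{-1}\sum_j|p\,\bar u_j^\top A\bar u_j|\le C\|A\|_*$. By Lemma 7(iii), it is thus enough to show $\|[\hat H^{-1}]_{bb}-H^{-1}\|_*=o_K(1)$. Lemma 8 gives $\hat H\succeq cmI$ and $H\succeq cmI$. Also $[\hat H^{-1}]_{bb}-(\hat H_{bb})^{-1}$ has rank at most one. With $\tilde w_i=g'(\tilde Q_i)1\{|T_i|\le K\}$, it follows that
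$$\|[\hat H^{-1}]_{bb}-H^{-1}\|_*\le\frac Cm+\frac CK+\frac C{m^2}\sum_i|w_i-\tilde w_i|\,|W_i|^2 .$$

We have $m^{-1}\sum_i|w_i-\tilde w_i|=o_K(1)$. To see this, use (9) for $|T_i|\le K_0$. For the other terms use $g'\le\ell$, the tail bound from part (c) and Lemma 7(i), and let $K_0\to\infty$. This disposes of the examples with $|W_i|^2\le C_1d$.

For the rest, use $g'(x)\le C/(1+x^2)$ and $|T_i|\le C(|Q_i|+|W_i|)$, and the same bounds with $\tilde Q_i$. They give $w_i+\tilde w_i\le C|W_i|^2/(d+T_i^2)$. For large $C_1$, (F3) gives
$$E\big[|V|^4;|V|^2>C_1d\big]\le4\operatorname{var}|V|^2\le Cd\log d,$$
both unconditionally and given any $|s|\le c$. Therefore
$$E\sum_i\frac{|W_i|^41\{|W_i|^2>C_1d\}}{d+T_i^2}\le Cd\log d\,\Big(\frac m{\sqrt d}+\frac n{d+\gamma^2}\Big)\le Cm\sqrt d\log d=o(m^2).$$
This proves (d).

**The case $\delta>\delta_\star$.** Choose $a_0,\eta>0$ with $\langle(\eta-a_0T-G)_+^2\rangle\le\delta$. Taking $h=r(\eta-a_0T-G)_+$ gives
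$$R_\infty(ra_0,r)\le\big\langle\ell\big(r\max(\eta,a_0T+G)\big)\big\rangle\to0\qquad\text{as }r\to\infty.$$
So $J_\star\to0$ as $\omega\to0$. Apply (8) with $\Lambda=\omega m\Sigma/\gamma^2$, which satisfies (A4), and let $\omega\to0$. ∎

### A.3 Proofs of Proposition 3 and the Corollaries

**Proof of Proposition 3.** For each $\lambda'>0$, Theorem 2(c) gives a limit for $m^{-1}\sum_i\lambda'w_i/(1+\lambda'w_i)$. This limit is strictly increasing in $\lambda'$. It equals $\delta$ at $\lambda'=\lambda$, because
$$-\psi_\lambda'=\frac{g'(P_\lambda)}{1+\lambda g'(P_\lambda)}.$$
Hence $\hat\lambda\to\lambda$. Theorem 2(c) also gives $m^{-1}\sum_ir_i^2\to\langle\psi^2\rangle$, so $\hat\sigma\to\sigma$ by (1).

Since $\sum_ir_i=O_P(m)$, replacing $\hat\lambda$ by $\lambda$ in $S_i$ changes the two sums in $\hat\tau^2$ by $o_P(m)$. After this replacement, $S_i=P_\lambda^{-1}(Q_i)$. The functions $g'\circ P_\lambda^{-1}$ and $(P_\lambda^{-1})_-$ are Lipschitz and at most $C\ell$. Theorem 2(c) and (3) give
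$$\frac1m\sum_ig'(S_i)\to\frac1\alpha,\qquad\frac1m\sum_i(S_i)_-\to\frac{\tau^2}{2\alpha}.$$
Thus $\hat\tau\to\tau$, $\hat\alpha\to\alpha$ and $\hat m/m\to1$. ∎

**Proof of Corollaries 4 and 5.** By Lemma 6, $n/m$ times the density of $\theta$ tends to one locally uniformly. Coverage given $\theta\in I$ follows by integrating Theorem 2(b) and using Proposition 3.

The indicators of $\{\hat\beta^\top X\in I\}$ and of a classification error are at most $C\ell(Y\hat\beta^\top X)$. So (6) lets us integrate Theorem 2(b) over all $t$. This gives
$$\frac nmP\big(\hat\beta^\top X\in I,\ \theta\in\mathcal C(X)\big)\to\int P\big(\alpha t+\sigma G\in I,\ |G|\le\Phi^{-1}(1-q/2)\big)\,dt=(1-q)\frac{|I|}\alpha .$$
Without the coverage event the limit is $|I|/\alpha$, which proves the second coverage claim.

In the same way, $(n/m)\operatorname{err}(\hat\beta)\to\langle1\{\alpha T+\sigma G\le0\}\rangle$, which equals $E|\zeta+\sigma G/\alpha|$ by (2). For $\beta$ the limit is $E|\zeta|=2\log2$. Corollary 5 follows from Theorem 2(d) and Proposition 3. ∎

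## B Proofs of Lemmas

### Proof of Lemma 6

We have $Es^2=1$. By (A2) and Chebyshev's inequality, $c_0(Es)^2\le\operatorname{var}s$. So $\operatorname{var}s\ge c$, and $f\le C$ by (F2). We can therefore choose $c_1,R>0$ so that the intervals $I_\pm=\pm[c_1,R]$ each have probability at least $c_0/2$.

Let $y$ be an affine function of $X$ with $Ey^2$ so small that $Ee^{|y|}\le2$. By (F1), $F_y(s)=f(s)E[e^y\mid s]$ is log-concave, and $\int F_y\le2$. By Cauchy–Schwarz,
$$\int_{I_\pm}F_y\ge\frac{P(s\in I_\pm)^2}{Ee^{-y}}\ge\frac{c_0^2}8 .$$
So $F_y\ge c$ at some point of each interval, and hence on all of $[-c_1,c_1]$.

For $s_0\in[-c_1,c_1]$, log-concavity gives $F_y\ge(cF_y(s_0))^{1/2}$ at all midpoints between $s_0$ and points of that interval. These midpoints fill a set of length $c_1$, so $F_y(s_0)\le C$. Thus $\log F_y$ is concave and bounded on $[-c_1,c_1]$, and hence Lipschitz on $[-c_1/2,c_1/2]$. Taking $y=0$ and $y=u^\top U$ proves the claims about $f$ and the moment generating function, with $U$ in place of $V$. It also gives $B\preceq CI$.

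It remains to show $B\succeq cI$. For $|u|=1$, write
$$y=u^\top U=a_0+a_1s+a_2y',$$
where $y'$ is centered, has unit variance and is uncorrelated with $s$. The last term is omitted if $a_2=0$. By (F2), $(s,y')$ has a bounded density. Since $f(0)\ge c$, the conditional density of $y'$ at $s=0$ is bounded, so $\operatorname{var}(y'\mid s=0)\ge c$. The previous paragraph gives $|E[y'\mid s=0]|\le C$. Since $E[ys]=0$,
$$E[y^2\mid s=0]\ge c(a_0^2+a_2^2)=cE(y-a_1s)^2\ge c.\qquad∎$$

### Proof of Lemma 7

Steps 1 and 2 follow the leave-one-out and leave-two-out methods of El Karoui (2018), Sur and Candès (2019) and Yadlowsky et al. (2021). Steps 4 and 5 replace their use of Gaussian or independent coordinates. Constants may depend on $a,K,\epsilon$.

Condition on which examples have $|T_i|\le K$, and label them $1,\dots,N$. They are iid. By (5), $N/m\to2K$ in probability, so we may treat $N$ as deterministic with this limit.

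Each $W_i$ is, up to sign, a log-concave vector whose second moment matrix is $I+o(1)$ in operator norm, again by (5). Facts (F2)–(F4) give $E(u^\top W_i)^4\le C|u|^4$ and $\|\mathbf W\|=O_P(\sqrt m)$, where $\mathbf W$ has rows $W_i$. They also give, for deterministic $A$,
$$E|W_i^\top AW_i-\operatorname{tr}A|\le o(p)\|A\|. \tag{10}$$
The moment bound and (10) hold for $W^\circ$ and $V^\circ$ as well.

We will average $o_P(1)$ errors over $i$. In each case the errors are exchangeable and bounded in $L^2$, so their average is $o_P(1)$.

**Step 1: leaving one out.** Let $b_i$ minimize (7) without example $i$, and let $H_i$ be the Hessian of that problem at $b_i$. Put $\Lambda_0=\operatorname{tr}H^{-1}$ and $\Lambda_i=\operatorname{tr}H_i^{-1}$; these scalars are unrelated to the penalty matrix. Both Hessians dominate $\epsilon mI$. Comparing the objective with its value at zero shows that $|\tilde b|$ and $|b_i|$ are bounded by a constant, as are $\Lambda_0$ and $\Lambda_i$. In this proof, $r_i=g(-\tilde Q_i)$ and $w_i=g'(\tilde Q_i)$.

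The leave-one-out objective has gradient $r_iW_i$ at $\tilde b$, so $|\tilde b-b_i|\le|W_i|/(\epsilon m)$. By Taylor's theorem, its gradient at $b_i+r_iH_i^{-1}W_i$ is
$$r_iW_i+\sum_{j\ne i}e_jW_j,\qquad|e_j|\le(W_j^\top H_i^{-1}W_i)^2 .$$
Since $W_i$ is independent of the other examples,
$$E\sum_{j\ne i}(W_j^\top H_i^{-1}W_i)^4\le\frac Cm,\qquad E\sum_{j\le k}(\bar u_j^\top H_i^{-1}W_i)^4\le\frac C{m^3}. \tag{11}$$
Thus $|\sum_je_jW_j|=O_P(1)$, and strong convexity gives
$$\tilde b-b_i=r_iH_i^{-1}W_i+O_P(1/m) \tag{12}$$
in Euclidean norm.

By (11) and (12), $\max_{j\ne i}|W_j^\top(\tilde b-b_i)|=o_P(1)$. Since $\ell''$ is Lipschitz and $\|\mathbf W\|^2=O_P(m)$,
$$\big\|H^{-1}-(H_i+w_iW_iW_i^\top)^{-1}\big\|=o_P(1/m). \tag{13}$$
In particular $\Lambda_i=\Lambda_0+o_P(1)$. Multiplying (12) by $W_i^\top$ and using (10) gives $\tilde Q_i-\Lambda_ir_i=aT_i+W_i^\top b_i+o_P(1)$. Equivalently,
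$$\tilde Q_i=P_{\Lambda_i}(aT_i+W_i^\top b_i)+o_P(1),\qquad r_i=\psi_{\Lambda_i}(aT_i+W_i^\top b_i)+o_P(1). \tag{14}$$

**Step 2: a law of large numbers.** Let $(b,\lambda)\mapsto\phi(Z;b,\lambda)$ be bounded and Lipschitz as a map into $L^2$, on bounded sets. Write $\bar\phi(b,\lambda)$ for its mean, and put $\Delta_i=\phi(Z_i;b_i,\Lambda_i)-\bar\phi(b_i,\Lambda_i)$.

In $\Delta_1$ and $\Delta_2$, replace the leave-one-out quantities by those that omit both examples. Step 1 applied to $N-1$ examples shows that this changes each by $o(1)$ in $L^2$. The new variables are centered and independent given the other examples. So $E\Delta_1\Delta_2\to0$, and
$$\frac1N\sum_i\phi(Z_i;b_i,\Lambda_i)=\bar\phi(\tilde b,\Lambda_0)+o_P(1). \tag{15}$$
For the functions used below, (5) evaluates the right side in terms of $W^\circ$.

Define
$$\chi_\lambda(x)=\epsilon x-\int_{-K}^K\psi_\lambda(at+x)\,2g(t)\,dt,\qquad v_\lambda(b)=E^\circ\big[W^\circ\chi_\lambda(b^\top W^\circ)\big].$$
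Then $\epsilon\le\chi_\lambda'\le C$ and $|\chi_\lambda''|\le C$. Put
$$v=v_{\Lambda_0}(\tilde b),\qquad\xi=\tilde b^\top W^\circ,\qquad\nu=v^\top W^\circ,$$
$$\rho_n=E^\circ\chi_{\Lambda_0}'(\xi),\qquad D_n=\Lambda_0\int_{-K}^KE^\circ\psi_{\Lambda_0}(at+\xi)^2\,2g(t)\,dt .$$
By (14) and (15),
$$\epsilon+\frac1m\sum_i\frac{w_i}{1+\Lambda_0w_i}=\rho_n+o_P(1),\qquad\frac{\Lambda_0}m\sum_ir_i^2=D_n+o_P(1). \tag{16}$$

**Step 3: traces.** Call a matrix $A$, depending symmetrically on the examples, *stable* if $\|A\|\le C$ and $\|A-A_i\|=o_P(1)$ for some bounded $A_i$ that does not involve example $i$. For stable $A$, (10), (13) and the Sherman–Morrison formula give
$$W_i^\top A_iH_i^{-1}W_i=\operatorname{tr}(AH^{-1})+o_P(1),\qquad W_i^\top AH^{-1}W_i=\frac{\operatorname{tr}(AH^{-1})}{1+\Lambda_0w_i}+o_P(1).$$
Substitute the second formula into the identity
$$\operatorname{tr}A=\epsilon m\operatorname{tr}(AH^{-1})+\sum_iw_iW_i^\top AH^{-1}W_i .$$
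By (16), $m^{-1}\operatorname{tr}A=\rho_n\operatorname{tr}(AH^{-1})+o_P(1)$. Using this first with $A=I$ and then for general $A$, we obtain
$$\Lambda_0\rho_n=\delta+o_P(1),\qquad\operatorname{tr}(AH^{-1})=\Lambda_0\frac{\operatorname{tr}A}p+o_P(1). \tag{17}$$

**Step 4: integration by parts.** Let $\Gamma:\mathbb R^p\to\mathbb R^p$ be deterministic, with $|\Gamma|\le C$ and $\|\nabla\Gamma\|\le C$. Suppose that $\|\nabla\Gamma(b)-\nabla\Gamma(b_i)\|=o_P(1)$ uniformly on the segment from $b_i$ to $\tilde b$. Then $\nabla\Gamma(\tilde b)$ is stable. By (12) and Step 3,
$$W_i^\top\Gamma(\tilde b)=W_i^\top\Gamma(b_i)+r_i\Lambda_0\frac{\operatorname{div}\Gamma(\tilde b)}p+o_P(1).$$
Take the inner product of the optimality condition $\epsilon\tilde b=m^{-1}\sum_ir_iW_i$ with $\Gamma(\tilde b)$. Apply (14), (16), and (15) with $\phi=\psi_\lambda(aT+W^\top b)\,W^\top\Gamma(b)$. Since $E^\circ[W^\circ\xi]=\tilde b$, the result is
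$$v^\top\Gamma(\tilde b)=D_n\frac{\operatorname{div}\Gamma(\tilde b)}p+o_P(1). \tag{18}$$

**Step 5: the error is Gaussian.** Let $\phi$ be a bounded function of two variables with bounded first and second derivatives. Take
$$\Gamma_\lambda(b)=E^\circ\big[W^\circ\phi\big(b^\top W^\circ,\ v_\lambda(b)^\top W^\circ\big)\big].$$
Its Jacobian is
$$E^\circ[W^\circ W^{\circ\top}\partial_1\phi]+E^\circ[W^\circ W^{\circ\top}\partial_2\phi]\;E^\circ[W^\circ W^{\circ\top}\chi_\lambda'].$$
By the moment bounds, $\Gamma_\lambda$ and its Jacobian are bounded and Lipschitz in $(b,\lambda)$. So (18) holds for each fixed $\lambda$. By a finite net it holds uniformly over bounded $\lambda$, and hence at $\lambda=\Lambda_0$. Computing the divergence with (10) gives
$$E^\circ[\nu\,\phi(\xi,\nu)]=D_n\,E^\circ[\partial_1\phi(\xi,\nu)+\rho_n\partial_2\phi(\xi,\nu)]+o_P(1). \tag{19}$$
The definition of $v$ and isotropy also give, for every linear function $L$ of $W^\circ$,
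$$E^\circ[\nu L]=E^\circ[\chi_{\Lambda_0}(\xi)L]. \tag{20}$$

Every subsequence has a further subsequence along which, almost surely, $\Lambda_0\rho_n\to\delta$ and the error in (19) vanishes for all $\phi=e^{\mathrm i(x\xi+y\nu)}$ with rational $x,y$. Fix such an outcome. The laws of $(\xi,\nu)$ under $E^\circ$ have uniform exponential tails. Consider any limit point of these laws, together with a limit $(\lambda,\rho,D)$ of $(\Lambda_0,\rho_n,D_n)$. We keep the names $\xi,\nu$ for the limiting variables. Note that $\rho\ge\epsilon$.

By (19), the limiting characteristic function satisfies $\partial_y\varphi=-D(x+\rho y)\varphi$. Hence
$$\varphi(x,y)=\varphi(x,-x/\rho)\exp\{-D\rho\,(y+x/\rho)^2/2\}.$$
This says that $\nu\sim N(0,D\rho)$ and that $\nu$ is independent of $L=\xi-\nu/\rho$. Also $EL=0$, because $W^\circ$ is centered. Passing to the limit in (20) and using independence twice,
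$$0=E[\nu L]=E[\chi_\lambda(L+\nu/\rho)L]=E\big[\{\chi_\lambda(L+\nu/\rho)-\chi_\lambda(\nu/\rho)\}L\big]\ge\epsilon EL^2 .$$
So $L=0$, and $\xi\sim N(0,\sigma^2)$ with $\sigma^2=D/\rho$.

Since $\xi$ is Gaussian, $\rho=\epsilon-\langle\psi'\rangle_K$ and $D=\lambda\langle\psi^2\rangle_K$, with $\psi=\psi_\lambda(aT+\sigma G)$. Together with $\lambda\rho=\delta$, this gives $\lambda,\sigma>0$ and
$$\lambda^2\langle\psi^2\rangle_K=\delta\sigma^2,\qquad\lambda(\epsilon-\langle\psi'\rangle_K)=\delta .$$
By (4), these equations say that $\lambda=\lambda_K(a,\sigma)$ and $\partial_\sigma R_K+\epsilon\sigma=0$. So $(\sigma,\lambda)=(\tilde\sigma,\tilde\lambda)$ at every limit point.

We conclude that, in probability, $\Lambda_0\to\tilde\lambda$, $|\tilde b|\to\tilde\sigma$, $|v-\rho_n\tilde b|\to0$, and the law of $\xi$ converges to $N(0,\tilde\sigma^2)$. With (14) and (15), this proves (i).

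**Step 6: test points and contrasts.** Identity (18) now reads
$$\tilde b^\top\Gamma(\tilde b)=\tilde\sigma^2\,\frac{\operatorname{div}\Gamma(\tilde b)}p+o_P(1).$$
Let $\Xi$ be either $V^\circ$ or a uniform draw from $\{\sqrt p\,\bar u_j\}$. Take $\Gamma(b)=E_\Xi[\Xi\,\phi(b^\top\Xi)]$, where $\phi$ and its first two derivatives are bounded.

Since $E[\Xi\Xi^\top]\preceq CI$, both $\Gamma$ and $\nabla\Gamma$ are bounded. In the first case $\nabla\Gamma$ is Lipschitz. In the second, (11) and (12) give $\max_j\sqrt p\,|\bar u_j^\top(\tilde b-b_i)|=o_P(1)$. So Step 4 applies in both cases. As $|\Xi|^2/p\to1$ in $L^1$,
$$E_\Xi[\tilde b^\top\Xi\;\phi(\tilde b^\top\Xi)]=\tilde\sigma^2E_\Xi[\phi'(\tilde b^\top\Xi)]+o_P(1).$$
The laws of $\tilde b^\top\Xi$ have bounded second moments, and every limit point satisfies Stein's characterization of $N(0,\tilde\sigma^2)$. This proves (ii).

Finally, put $x_j=p\,\bar u_j^\top H^{-1}\bar u_j$, which is bounded. By (11) and (13), replacing $H$ by $H_i$ changes the $x_j$ by $o_P(1)$, uniformly in $j$. So both $\sum_j\bar u_j\bar u_j^\top$ and $\sum_jx_j\bar u_j\bar u_j^\top$ are stable. Applying (17) to each gives $k^{-1}\sum_jx_j\to\tilde\lambda$ and $k^{-1}\sum_jx_j^2\to\tilde\lambda^2$. This proves (iii). ∎

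### Proof of Lemma 8

Fix $K_1\ge1$ and condition on $|T|\le K_1$. Then $Z$ is log-concave up to sign. By (5), its second moment matrix is $\operatorname{diag}(K_1^2/3,I)+o(1)\succeq I/4$. By (F2) and the Paley–Zygmund inequality, $P(|u^\top Z|\ge1/4)\ge c_2$ for all unit $u$, where $c_2$ is absolute.

The sets $\{z:|u^\top z|\ge1/4\}$ have VC dimension $O(d)$, and the slab contains $N\sim2K_1d/\delta$ examples. With probability tending to one, the empirical and true probabilities of these sets differ by at most $C\sqrt{d/N}$, with $C$ absolute. Choose $K_1$ to make this less than $c_2/2$. Then every unit $u$ has at least $c_2N/2$ examples with $|u^\top Z_i|\ge1/4$.

By (F4), $\sum_i(Z_i^\top\vartheta)^2\le CN$ for all $|\vartheta|\le R$, with probability tending to one. So for large $C'$, at most $c_2N/4$ examples have $|Z_i^\top\vartheta|>C'$. For every unit $u$ and every such $\vartheta$, the remaining examples give
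$$\sum_{|T_i|\le K_1}\ell''(Z_i^\top\vartheta)(u^\top Z_i)^2\ge\frac{c_2N}{64}\,\ell''(C')\ge cm.\qquad∎$$
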